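# Minimax Uniform-in-Time Learning of Gaussian Mixtures Driven by Neural ODEs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Álvarez-López and Matabuena model an evolving distribution by a Gaussian mixture whose weights solve a Neural ODE. With $n_*$ observations per time point, they state uniform rates in Maximum Mean Discrepancy (MMD) of $\Delta^{-2}\sqrt{\log n_*/n_*}$ for $\Delta$-separated components and $n_*^{-1/4}\sqrt{\log n_*}$ for colliding ones. We determine the minimax rates over continuous time, in both MMD and total variation. They depend on the activation function of the network and not on the separation. With $N$ independent observations in total on a sufficiently fine grid, the rate is $N^{-1/2}$ for analytic activations and $(\log N/N)^{2/5}$ for ReLU, even with four hidden neurons. One joint MMD fit attains both. Under arbitrary dependence across time, the rates become $n_*^{-1/2}$ and $\sqrt{\log n_*/n_*}$. We also obtain the rates for activations of intermediate smoothness and for mixtures with moving components.

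## 1 Introduction

Many studies follow a distribution through time. In a diabetes trial, for instance, glucose readings are grouped by week, and one wants the law of the readings at every moment of the follow-up. A guarantee for such an estimate should hold at all times simultaneously, including those between the samples.

Álvarez-López and Matabuena [1] use a Gaussian mixture with shared components for this task. They fit its weights by minimum MMD at each sampling time and then smooth them with a Neural ODE. Their main result [1, Theorem 1] concerns the first stage. It bounds the uniform MMD error by
$$O_p\big(\Delta^{-2}n_*^{-1/2}\sqrt{\log n_*}\big)\qquad\text{or}\qquad O_p\big(n_*^{-1/4}\sqrt{\log n_*}\big),$$
according to whether the components stay $\Delta$ apart or collide. Both rates are stated to be optimal up to logarithms. The proof assumes Lipschitz dependence on time and uses about $n_*$ time points. The ODE stage is left unanalyzed.

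We find the optimal rates, including their logarithmic factors, for this Lipschitz class and for the Neural ODE model itself.

### Notation and Problem Definition

Let $(F_t)_{t\in[0,1]}$ be a curve of probability measures on $\mathbb R^d$. A *design* $\tau$ consists of times $0\le t_0<\dots<t_m\le1$ and sample sizes $n_i\ge1$. At time $t_i$ we observe $X_{i,1},\dots,X_{i,n_i}$, each with law $F_{t_i}$, and we denote their empirical measure by $F_{t_i,n_i}$. Put $N=\sum_i n_i$ and $n_*=\min_i n_i$. For a fixed $\kappa\ge1$, the design is *balanced* if
$$t_0=0,\qquad t_m=1,\qquad \frac1{\kappa m}\le t_{i+1}-t_i\le\frac\kappa m,\qquad n_i\le\kappa n_*.$$

We consider two sampling schemes.

- *Cross-sectional* (cs): all $N$ observations are independent.
- *Longitudinal* (lg): the sample at each time is i.i.d., and the dependence between times is arbitrary.

The minimax risk of a class $\mathcal F$ of curves is
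$$\mathcal R(\mathcal F)=\inf_{\widehat F}\ \sup\ \mathbb E\sup_{t\in[0,1]}\operatorname{dist}(\widehat F_t,F_t).$$
The outer supremum runs over $F\in\mathcal F$ and the joint laws allowed by the scheme. The distance is either MMD or the total variation norm $\|\cdot\|_1$, which is the $L^1$ norm for densities.

### Contributions

1. We prove matching upper and lower bounds on the uniform risk, with no separation condition (Theorem 1). For $m\asymp n_*=n$, as in the proof in [1], the rates are as follows.

| Class of curves | Cross-sectional | Longitudinal |
|---|---|---|
| Lipschitz curves of mixtures | $n^{-2/3}(\log n)^{1/3}$ | $n^{-1/2}(\log n)^{1/2}$ |
| Neural ODE, ReLU | $n^{-4/5}(\log n)^{2/5}$ | $n^{-1/2}(\log n)^{1/2}$ |
| Neural ODE, analytic activation | $n^{-1}$ | $n^{-1/2}$ |

2. For analytic activations, we prove an oracle inequality whose remainder has no logarithm and whose constant is the same for every design (Proposition 2). It allows dependence, misspecification and non-identifiable parameters.

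3. We show that a jump in one derivative of the activation forces a nonparametric uniform rate, although the network has a fixed size and bounded weights.

## 2 Related Work and Preliminaries

**Maximum Mean Discrepancy.** Fix a Gaussian kernel $k(x,y)=\exp(-\|x-y\|^2/2\sigma^2)$ with reproducing kernel Hilbert space $\mathcal H$. Write $\mu P=\int k(\cdot,x)\,dP(x)$, so that
$$\operatorname{MMD}(P,Q)=\|\mu P-\mu Q\|_{\mathcal H}\le\|P-Q\|_1 .$$
The map $\mu$ is convolution with a Gaussian and is therefore injective.

Minimum MMD estimators have MMD error $O_p(n^{-1/2})$, with sub-Gaussian tails, in any well-specified model [6, 10]. A union bound then gives $\sqrt{\log n_*/n_*}$ in the setting of [1], for every $\Delta\ge0$. This already shows that the singular rate of [1] is not optimal. It is the best earlier uniform bound for this model that we know. The later papers [2, 15] introduce a softmax link and Hilbert-space data, with theory on approximation and on the consistency of projections.

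**Finite mixtures.** Collisions slow down the estimation of the mixing measure [14], but not of the density. At a single time, the rate $n^{-1/2}$ holds in Hellinger distance for Gaussian location mixtures [11], and in $L^2$ when the covariances are also unknown [17, Corollary 7.2].

**Smoothing in time.** The sup-norm rate $(\log N/N)^{\beta/(2\beta+1)}$ for Hölder functions is classical [21]. The effect of a discrete grid is studied for functional data in [7, 4]. The cross-sectional half of Theorem 1(3) adapts these arguments, and we include it for a direct comparison with [1]. Unlike [4], our longitudinal scheme assumes no regularity of individual sample paths.

**Neural ODEs and analytic families.** The statistical rates in [16, 3] concern Neural ODEs used as transport or regression maps, rather than the uniform recovery of a trajectory. Localized ReLU functions are used in [5] as obstacles to uniform accuracy, and our lower bound uses the same idea.

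On the analytic side, Sontag [20] proves exact identification from finitely many experiments, and Cârstea [8] proves Hölder stability. Watanabe [23] obtains asymptotics free of logarithms for singular analytic models at a fixed true distribution. Dividing an analytic family by generators of its ideal of coefficients is the method behind the Bernstein-type inequalities of [12, 19], and it rests on Cartan's bounded division theorem [9]. Lemma 1 and Proposition 1 are Hilbert-valued versions of these ideas. To our knowledge, the design-free bound of Proposition 2 and the Neural ODE rates of Theorem 1 are new.

## 3 Mathematical models

Fix $K\ge2$.

#### Weights driven by a Neural ODE

Let $v_\phi:\mathbb R^K\times\mathbb R\to\mathbb R^K$ be a multilayer perceptron of fixed architecture, with at least one hidden layer, activation $\rho$ and an affine output layer. The vector $\phi$ lists its weights and biases. For $\theta=(\phi,z_0,(m_s,\Sigma_s)_{s\le K})$, define
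$$\dot z=v_\phi(z,t),\quad z(0)=z_0,\qquad \alpha(t)=\Pi(z(t)),\qquad F^\theta_t=\sum_{s=1}^K\alpha_s(t)\,\mathcal N(m_s,\Sigma_s).$$
The link $\Pi$ is either the normalization $z/\sum_s z_s$ on $(0,\infty)^K$, as in [1], or the softmax, as in [2].

Let $\Theta$ be a compact set of parameters for which every $\Sigma_s\succ0$ and the solution exists on $[0,1]$ and stays in the domain of $\Pi$. Put $\mathcal F_\Theta=\{F^\theta:\theta\in\Theta\}$. Components may coincide, and different parameters may give the same curve.

We treat two kinds of activation.

- $\rho$ is *analytic* if it is real analytic on $\mathbb R$. Examples are tanh, softplus, GELU and SiLU.
- $\rho$ has a *kink of order* $\nu\ge1$ if $\rho\in C^{\nu-1}(\mathbb R)$, its restrictions to $(-\infty,0]$ and $[0,\infty)$ are $C^\infty$, and $\rho^{(\nu)}(0-)\ne\rho^{(\nu)}(0+)$. ReLU and leaky ReLU have $\nu=1$, the standard ELU has $\nu=2$, and $x_+^\nu$ has order $\nu$.

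The lower bounds need a nondegeneracy condition.

**(ND)** For some $b>0$, some $z^\circ$ and some components $(m^\circ_s,\Sigma^\circ_s)$ that are not all equal, $\Theta$ contains $(\phi,z^\circ,(m_s^\circ,\Sigma_s^\circ)_s)$ whenever $\|\phi\|_\infty\le b$. For a kink of order $\nu$, the first hidden layer has at least $\nu+3$ neurons.

#### Mixtures with moving components

Let $\mathcal C$ be a compact set of means and positive definite covariances containing at least two points. Let $\mathcal M$ be the set of $K$-component mixtures with components in $\mathcal C$. For $\beta,\Lambda>0$ and $q=\lceil\beta\rceil$, let $\mathcal F_\beta$ consist of the curves in $\mathcal M$ for which $g(t)=\mu F_t$ has $q-1$ derivatives and
$$\|g^{(q-1)}(t)-g^{(q-1)}(t')\|_{\mathcal H}\le\Lambda|t-t'|^{\beta-q+1}.\tag{1}$$
Weights, means and covariances may all move. The case $\beta=1$ is the Lipschitz condition used in [1].

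#### Joint MMD fitting

For two curves, set $\|F-G\|_\tau^2=\sum_i n_i\operatorname{MMD}^2(F_{t_i},G_{t_i})$. The *joint estimator* is $\widehat F=F^{\hat\theta}$, where
$$\hat\theta\in\operatorname*{argmin}_{\theta\in\Theta}\ \sum_{i=0}^m n_i\operatorname{MMD}^2\big(F_{t_i,n_i},F^\theta_{t_i}\big).\tag{2}$$
Each summand has the closed form given in [1], and no temporal bandwidth is needed. We also use the *local estimator*
$$\widetilde F_t\in\operatorname*{argmin}_{Q\in\mathcal M}\Big\|\mu Q-\sum_iW_i(t)\,\mu F_{t_i,n_i}\Big\|_{\mathcal H},\tag{3}$$
with the weights $W_i$ of Lemma 3. By compactness, both minimizers exist and can be chosen measurably.

### 3.1 Theory

All proofs are in Section 5. We first show that, for analytic activations, MMD on the grid controls total variation at all times.

**Proposition 1 (Stability).** *Let $\rho$ be analytic. There are $D\in\mathbb N$ and $C<\infty$, depending only on the model and the kernel, such that for every design, every $\delta\in(0,1]$ and all $\theta,\theta'\in\Theta$,*
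$$\delta^D\sqrt{N_\delta}\ \sup_{t\in[0,1]}\|F_t^\theta-F_t^{\theta'}\|_1\le C\|F^\theta-F^{\theta'}\|_\tau,\qquad N_\delta=\min_{A\subset\mathbb R,\ |A|\le D}\ \sum_{i:\,\operatorname{dist}(t_i,A)\ge\delta}n_i .\tag{4}$$
*In particular, on balanced designs with $m\ge4\kappa D$,*
$$\sup_{t\in[0,1]}\|F_t^\theta-F_t^{\theta'}\|_1\le C_\kappa N^{-1/2}\|F^\theta-F^{\theta'}\|_\tau.\tag{5}$$
*There is also a constant, depending only on $\mathcal M$ and the kernel, such that*
$$\|Q-Q'\|_1\le C\operatorname{MMD}(Q,Q')\qquad\text{for all }Q,Q'\in\mathcal M.\tag{6}$$

Next we bound the error on the grid. Here the observations may have any joint law, with $X_{i,j}\sim P_{t_i}$ for an arbitrary curve $P$. Put $\xi_i=\mu F_{t_i,n_i}-\mu P_{t_i}$, and let $\Gamma$ be the largest eigenvalue of the positive semidefinite matrix
$$\big(\sqrt{n_in_j}\ \mathbb E\langle\xi_i,\xi_j\rangle_{\mathcal H}\big)_{0\le i,j\le m}.$$
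Under either sampling scheme its diagonal entries are at most $1$. Hence $\Gamma\le1$ in the cross-sectional scheme and $\Gamma\le m+1$ in the longitudinal one.

**Proposition 2 (Design-free oracle inequality).** *Let $\rho$ be analytic. For every design and every joint law,*
$$\|\widehat F-P\|_\tau\le\min_{\theta\in\Theta}\|F^\theta-P\|_\tau+2Z,\qquad\mathbb EZ^2\le C\,\Gamma,$$
*where $C$ depends only on the model and the kernel. On balanced designs with $m\ge4\kappa D$,*
$$\mathbb E\sup_t\|\widehat F_t-P_t\|_1\le C_\kappa\Big(\inf_{\theta\in\Theta}\sup_t\|F_t^\theta-P_t\|_1+\sqrt{\Gamma/N}\Big).\tag{7}$$

To state the main result, define
$$r_\beta^{\rm cs}=\Big(\frac{\log(eN)}N\Big)^{\beta/(2\beta+1)},\qquad r^{\rm lg}=\Big(\frac{\log(en_*)}{n_*}\Big)^{1/2},$$
and let $r_\beta$ denote whichever corresponds to the sampling scheme.

**Theorem 1 (Minimax uniform convergence rates).** *For each class below there is an $m_0$ such that the following holds on all balanced designs with $m\ge m_0$ and $n_*\ge1$, both in MMD and in total variation. The constants and $m_0$ depend only on the class, the kernel and $\kappa$. Condition (ND) is assumed only for the lower bounds in parts 1 and 2.*

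1. *Analytic regime. If $\rho$ is analytic, then*
$$\mathcal R^{\rm cs}(\mathcal F_\Theta)\asymp N^{-1/2},\qquad\mathcal R^{\rm lg}(\mathcal F_\Theta)\asymp n_*^{-1/2}.$$

2. *Kinked regime. If $\rho$ has a kink of order $\nu$ and $\beta=\nu+1$, then in both schemes*
$$r_\beta\lesssim\mathcal R(\mathcal F_\Theta)\lesssim m^{-\beta}+r_\beta .$$
*Thus $\mathcal R(\mathcal F_\Theta)\asymp r_\beta$ whenever $m\ge n_*^{1/(2\beta)}$. For ReLU and leaky ReLU, $\mathcal R(\mathcal F_\Theta)\asymp m^{-2}+r_2$ without this restriction.*

3. *Moving components. For every $\beta>0$, in both schemes,*
$$\mathcal R(\mathcal F_\beta)\asymp m^{-\beta}+r_\beta .$$

*The joint estimator attains the upper bounds in part 1 and in the cross-sectional case of part 2. The local estimator attains those in parts 2 and 3.*

**Remark 1 (Separation and dimension).** The upper bounds are uniform over all configurations of components. The lower bounds use one fixed set of components, which may be well separated or, when $K\ge3$, contain a collision. The regular and singular regimes of [1] therefore have the same rates.

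For MMD loss, the upper constants in part 3 depend only on $(\beta,\Lambda,\kappa)$, so no factor involving $K$ or $d$ appears. That bound also holds without compactness of $\mathcal C$, if (3) is solved to within $1/N$.

**Remark 2 (Scope).** The constants in Propositions 1 and 2 come from compactness arguments and are not explicit. The kernel bandwidth is fixed in advance. The results concern the global minimizers (2) and (3), not the alternating two-stage algorithm of [1]. For kinked activations other than ReLU and leaky ReLU, we do not prove that the term $m^{-\beta}$ is necessary on sparse grids.

## 4 Discussion

The difficulty of uniform estimation depends on whether two curves of the model can differ mainly on a short time interval. With an analytic activation and bounded weights they cannot, so observations anywhere on the grid carry information about every time. A kink allows such local differences, and their unknown position costs a logarithm. Under arbitrary dependence across time, the factor $\sqrt{\log n_*}$ in [1] is therefore necessary for ReLU and removable for tanh.

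Three questions remain open: (i) explicit bounds on $C$ and $D$ in terms of the architecture; (ii) the rates on sparse grids for general kinks; and (iii) guarantees for gradient methods applied to (2).

## 5 Proofs

The constants $c,C>0$ may change from line to line. We identify curves with their embeddings and write $\langle g,g'\rangle_\tau=\sum_in_i\langle g(t_i),g'(t_i)\rangle_{\mathcal H}$, with $\xi(t_i)=\xi_i$. We use three standard facts.

**(F1)** If $Y_j$ are independent centred vectors in a Hilbert space with $\|Y_j\|\le a_j$, then $\mathbb P(\|\sum Y_j\|\ge x)\le2\exp(-x^2/2\sum a_j^2)$ [18, Theorem 3.5]. Hence $\|\sum Y_j\|$ has sub-Gaussian norm at most $C(\sum a_j^2)^{1/2}$. The maximum of $J$ nonnegative variables of sub-Gaussian norm at most $s$, independent or not, has $L^2$ norm at most $Cs\sqrt{\log(eJ)}$.

**(F2)** Suppose that $M+1\ge3$ hypotheses are at mutual distance at least $2s$, and that their data laws satisfy $M^{-1}\sum_{j=1}^M\mathrm{KL}(\mathbb P_j\|\mathbb P_0)\le\frac1{16}\log M$. Then the minimax risk is at least $s/4$ [22, Theorem 2.5].

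**(F3)** The ring of germs of holomorphic functions at a point is a Noetherian local ring. If $a(y,t)$ is holomorphic near $(y^\circ,t^\circ)$ and $a(y^\circ,\cdot)\not\equiv0$, then locally $a=p\eta$. Here $p$ is a monic polynomial in $t$, possibly equal to $1$, with coefficients holomorphic in $y$, and $\eta$ is holomorphic without zeros (Weierstrass preparation). See [13, Chapter II].

### Analytic families

**Lemma 1 (Division).** *Let $g$ be holomorphic near $x^\circ\in\mathbb C^p$, with values in a complex Hilbert space with orthonormal basis $(e_j)_{j\ge1}$. There are $J$ and holomorphic maps $u_1,\dots,u_J$ into the same space such that, near $x^\circ$,*
$$g(x)=\sum_{j\le J}\langle g(x),e_j\rangle\,u_j(x).$$

*Proof.* Put $c_j=\langle g,e_j\rangle$. By (F3), the ideal $\mathfrak a$ generated by all the germs $c_j$ is generated by $c_1,\dots,c_J$ for some $J$. Let $U$ be a polydisc centred at $x^\circ$ such that $g$ is bounded and holomorphic on the concentric polydisc $2U$. The mean value inequality gives
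$$\sum_l\sup_U|c_l|^2\le C\int_{2U}\|g\|^2<\infty.\tag{8}$$

Let $X$ be the space of bounded holomorphic functions on $U$ whose germ lies in $\mathfrak a$, with the supremum norm. Krull's intersection theorem gives $\mathfrak a=\bigcap_r(\mathfrak a+\mathfrak m^r)$, where $\mathfrak m$ is the maximal ideal. Membership in $\mathfrak a+\mathfrak m^r$ is a linear condition on finitely many Taylor coefficients. So $X$ is closed under uniform limits and is a Banach space.

For $r\in\mathbb N$, let $X_r$ be the set of $f\in X$ that can be written on the concentric polydisc $r^{-1}U$ as $\sum_{j\le J}c_jh_j$, with $h_j$ holomorphic and $|h_j|\le r$. These sets are convex and symmetric, they are closed by Montel's theorem, and they cover $X$. By Baire's theorem, some $X_r$ contains a ball around $0$.

Thus $c_l=\sum_{j\le J}c_jh_{jl}$ on $r^{-1}U$ for every $l$, with $|h_{jl}|\le C\sup_U|c_l|$. By (8), the series $u_j=\sum_lh_{jl}e_l$ converge uniformly, and $\sum_jc_ju_j=g$. ∎

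Let $V$ be the complex space $L^2(\mathbb R^d,(1+\|x\|^2)^d\,dx)$, and complexify $\mathcal H$. Then $\|\mu f\|_{\mathcal H}\le\|f\|_1\le C\|f\|_V$, and $\mu$ is injective on $V$.

**Lemma 2 (Local polynomial form).** *Let $\mathcal Z\subset\mathbb R^p$ be compact, and let $(\zeta,t)\mapsto g_\zeta(t)\in V$ be holomorphic on a complex neighbourhood of $\mathcal Z\times[0,1]$. There are positive integers $L,J,D_0$ and a constant $C$ with the following property. Split $[0,1]$ into $L$ equal intervals. Let $I$ be one of them, let $x_I$ map $I$ affinely onto $[-1,1]$, and let $\zeta\in\mathcal Z$.*

*(a) There are complex polynomials $p_1,\dots,p_J$ of degree at most $D_0$ and vectors $\gamma_{jl}\in\mathcal H$ such that, for $t\in I$,*
$$\mu g_\zeta(t)=\sum_{j\le J}p_j(t)\sum_{l\ge0}x_I(t)^l\gamma_{jl},\qquad|p_j(t)|\le C\|\mu g_\zeta(t)\|_{\mathcal H},\qquad\|\gamma_{jl}\|_{\mathcal H}\le C2^{-l}.$$

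*(b) There is a monic polynomial $p$ of degree at most $D_0$ such that, for $t\in I$,*
$$|p(t)|\sup_{t'\in[0,1]}\|g_\zeta(t')\|_1\le C\|\mu g_\zeta(t)\|_{\mathcal H}.$$

*Proof.* Both claims are trivial for the zero curve.

**Step 1: Normalization.** Fix $\zeta^\circ\in\mathcal Z$. Choose a polydisc around $\zeta^\circ$ and an open rectangle $\Omega\supset[0,1]$ in $\mathbb C$ such that $g$ is bounded and holomorphic on their product. Let $\mathcal B$ be the Hilbert space of square-integrable holomorphic maps $\Omega\to V$. By Cauchy's estimates, $\zeta\mapsto g_\zeta$ is holomorphic into $\mathcal B$. Lemma 1 gives a finite sum
$$g_\zeta=\sum_jc_j(\zeta)u_j(\zeta),\qquad c_j(\zeta)=\langle g_\zeta,e_j\rangle_{\mathcal B},$$
on an open set containing a compact neighbourhood $\mathcal Z'$ of $\zeta^\circ$ in $\mathcal Z$.

For $y=(\zeta,w)$, put $G_y=\sum_jw_ju_j(\zeta)$. Let $S$ be the closure of
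$$\big\{(\zeta,c(\zeta)/|c(\zeta)|):\ \zeta\in\mathcal Z',\ c(\zeta)\ne0\big\}.$$
This set is compact. Every nonzero $g_\zeta$ with $\zeta\in\mathcal Z'$ equals $|c(\zeta)|G_y$ for some $y\in S$.

The identity $\langle G_y,e_j\rangle_{\mathcal B}=w_j$ holds on a dense subset of $S$, and hence on $S$. Since $|w|=1$, it follows that $G_y\ne0$ for every $y\in S$. Moreover, $G_y(t)$ is jointly holomorphic in $(y,t)$, and $\|G_y(t)\|_1\le C$ on $S\times[0,1]$.

**Step 2: Preparation.** Fix $(y^\circ,t^\circ)\in S\times[0,1]$ and apply Lemma 1 to $(y,t)\mapsto\mu G_y(t)$. Near this point we get a finite sum
$$\mu G_y(t)=\sum_ja_j(y,t)U_j(y,t),\qquad|a_j(y,t)|\le\|\mu G_y(t)\|_{\mathcal H}.$$
By Step 1, the injectivity of $\mu$ and the identity theorem, $\mu G_{y^\circ}$ does not vanish identically near $t^\circ$. So we may assume that $a_1(y^\circ,\cdot)\not\equiv0$.

For each $j$ with $a_j(y^\circ,\cdot)\equiv0$, replace $a_j$ by $a_j+a_1$ and subtract $U_j$ from $U_1$. This preserves the sum and at most doubles the bound on $|a_j|$. Now (F3) applies to every $a_j$ and gives $a_j=\tilde p_j\eta_j$. On a smaller neighbourhood,
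$$\mu G_y(t)=\sum_j\tilde p_j(y,t)\widetilde U_j(y,t),\qquad|\tilde p_j(y,t)|\le C\|\mu G_y(t)\|_{\mathcal H},\tag{9}$$
where each $\tilde p_j$ is monic in $t$ and each $\widetilde U_j=\eta_jU_j$ is bounded and holomorphic.

**Step 3: Compactness.** Finitely many sets $\mathcal Z'$ cover $\mathcal Z$. For each of them, finitely many neighbourhoods from Step 2 cover $S\times[0,1]$. This bounds the number of terms, the degrees and the constants in (9).

By the Lebesgue number lemma, for $L$ large enough every set $\{y\}\times\{t\in\mathbb C:|t-t'|\le1/L\}$ with $(y,t')\in S\times[0,1]$ lies in one of these neighbourhoods. Take $t'$ to be the midpoint of $I$, whose half-length is $1/(2L)$. Expand $\widetilde U_j(y,\cdot)$ in powers of $x_I$. Cauchy's estimates bound the $l$-th coefficient by $C2^{-l}$.

Multiplying (9) by $|c(\zeta)|$ gives (a), with $p_j=|c(\zeta)|\tilde p_j(y,\cdot)$. Since $\sup_{t'}\|g_\zeta(t')\|_1\le C|c(\zeta)|$, claim (b) holds with $p=\tilde p_1(y,\cdot)$. ∎

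### Proof of Proposition 1

Solutions of an analytic ODE depend analytically on time, parameters and initial data. So $\alpha(t)$ extends holomorphically in $(\theta,t)$ to a neighbourhood of $\Theta\times[0,1]$.

A Gaussian density is pointwise holomorphic in its mean and covariance. On a small complex neighbourhood of a real parameter with positive definite covariance, it is bounded by $Ce^{-c\|x\|^2}$. It is therefore holomorphic as a map into $V$. Hence Lemma 2 applies with $\mathcal Z=\Theta^2$ and $g_{(\theta,\theta')}(t)$ the density of $F_t^\theta-F_t^{\theta'}$.

Put $D=LD_0$, and let $A$ consist of the real parts of the roots of the $L$ polynomials in Lemma 2(b). If $\operatorname{dist}(t_i,A)\ge\delta$, the polynomial of an interval containing $t_i$ satisfies $|p(t_i)|\ge\delta^D$. Thus
$$\delta^D\sup_t\|g(t)\|_1\le C\|\mu g(t_i)\|_{\mathcal H}.$$
Squaring and summing with weights $n_i$ gives (4).

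On a balanced design, at most $(2\delta\kappa m+1)\kappa n_*$ observations are taken within distance $\delta$ of a given point. For $\delta=1/(8\kappa^2D)$ and $m\ge4\kappa D$, we obtain $N_\delta\ge N-mn_*/2\ge N/2$. This proves (5).

For (6), repeat the argument with $\mathcal Z$ the compact set of pairs of mixture parameters and $g_\zeta(t)$ the density of $Q-Q'$, constant in $t$. Then $\|g_\zeta\|_\tau=\sqrt N\operatorname{MMD}(Q,Q')$, and (5) becomes (6). ∎

### Proof of Proposition 2

**Step 1: A uniform bound on the noise.** Take the intervals of Lemma 2 for the family $g=F^\theta-F^{\theta'}$, and assign each $t_i$ to one interval containing it. For each $I$, restrict the real polynomials of degree at most $D_0$ to the times assigned to $I$. Let $(Q_{I,r})_r$ be an orthonormal basis of the resulting space for the inner product with weights $n_i$. It has at most $D_0+1$ elements. Define
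$$Y_{I,r,l}=\sum_{t_i\in I}n_iQ_{I,r}(t_i)\,x_I(t_i)^l\,\xi_i .$$
Since $|x_I|\le1$ on $I$, the definition of $\Gamma$ gives
$$\mathbb E\|Y_{I,r,l}\|^2_{\mathcal H}\le\Gamma\sum_{t_i\in I}n_iQ_{I,r}(t_i)^2=\Gamma.$$

Expand the polynomials $p_j$ of Lemma 2(a) in this basis. Each coefficient has modulus at most
$$\Big(\sum_{t_i\in I}n_i|p_j(t_i)|^2\Big)^{1/2}\le C\|g\|_\tau .$$
Substituting the expansion of Lemma 2(a) into $\langle\xi,g\rangle_\tau$ gives, for all $\theta,\theta'$ simultaneously,
$$|\langle\xi,g\rangle_\tau|\le Z\|g\|_\tau,\qquad Z=C\sum_{I,r}\sum_{l\ge0}2^{-l}\|Y_{I,r,l}\|_{\mathcal H}.$$
By Minkowski's inequality, $\mathbb EZ^2\le C\Gamma$. None of these constants depends on the design.

**Step 2: The basic inequality.** Fix $\theta\in\Theta$, and put $R=\|\widehat F-P\|_\tau$ and $R_\theta=\|F^\theta-P\|_\tau$. Expanding the squares in (2) gives
$$R^2-R_\theta^2\le2\langle\xi,\widehat F-F^\theta\rangle_\tau.\tag{10}$$
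By Step 1 the right side is at most $2Z(R+R_\theta)$, so $R\le R_\theta+2Z$. This is the first claim. It also gives
$$\|\widehat F-F^\theta\|_\tau\le2R_\theta+2Z\le2\sqrt N\sup_t\|F_t^\theta-P_t\|_1+2Z .$$
Now (5) and the triangle inequality yield (7). ∎

### Smoothing and testing

**Lemma 3 (Local weights).** *Let the design be balanced with $m\ge q=\lceil\beta\rceil$, and let $h\in(0,1]$. There are a partition of $[0,1]$ into at most $C/h$ intervals and functions $W_i$, polynomial of degree less than $q$ on each interval, such that for all $t$*
$$\sum_i|W_i(t)|\le C,\qquad\sum_i\frac{W_i(t)^2}{n_i}\le\frac C{Nh}.$$
*For every $g$ satisfying (1),*
$$\Big\|g(t)-\sum_iW_i(t)g(t_i)\Big\|_{\mathcal H}\le C\Lambda(m^{-\beta}+h^\beta).$$
*The constant depends only on $\beta$ and $\kappa$.*

*Proof.* Let $\ell=\max\{1,\lfloor(m+1)h/q\rfloor\}$. Then $q\ell\le m+1$ and $\ell\asymp1+mh$. Cut $[0,1]$ at the points $t_{j\ell}$, which gives $\lceil m/\ell\rceil\le C/h$ intervals.

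For the interval starting at $t_{j\ell}$, put $a=\min\{j\ell,m+1-q\ell\}$. Split the indices $a,\dots,a+q\ell-1$ into $\ell$ residue classes modulo $\ell$, each with $q$ elements. For such an index $i$, let $\ell W_i$ be the Lagrange basis polynomial of $t_i$ among the nodes of its class. Set $W_i=0$ for the other indices.

Nodes of one class are at least $\ell/(\kappa m)$ apart, and all nodes are within $\kappa q\ell/m$ of every point of the interval. Hence $|W_i|\le C/\ell$. The first two bounds follow, because $\ell n_*\ge cNh$.

The weights reproduce polynomials of degree less than $q$. Applying this to the Taylor polynomial of $g$ at $t$ bounds the error by $C\Lambda(\ell/m)^\beta$. ∎

**Lemma 4 (Testing).** *Let the design be balanced. Let $f_0$ be a density, and let $u\ne0$ satisfy $\int u=0$ and $|u|\le Af_0$. Suppose that $\mathcal F$ contains the curves with densities $f_0+\psi_j(t)u$ for $0\le j\le M$, where $M\ge2$, $\psi_0=0$ and*
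$$\sup_t\sum_{j=1}^M|\psi_j(t)|\le A\varepsilon,\qquad\|\psi_j-\psi_l\|_\infty\ge\varepsilon\quad(j\ne l).\tag{11}$$
*There is $c_0=c_0(A,\kappa)>0$ such that the minimax MMD risk is at least $\varepsilon\|\mu u\|_{\mathcal H}/8$ in each of these cases:*

- *the scheme is cross-sectional and $N\varepsilon^2\le c_0M\log M$;*
- *the scheme is longitudinal, $\varepsilon\le c_0$ and $n_*\varepsilon^2\le c_0\log M$.*

*Proof.* The curves are at uniform MMD distance at least $\varepsilon\|\mu u\|_{\mathcal H}$ from one another. It remains to check the divergence condition in (F2).

For independent data, we bound the divergence of each observation by its $\chi^2$ divergence and get
$$\frac1M\sum_{j=1}^M\mathrm{KL}(\mathbb P_j\|\mathbb P_0)\le\frac{A^2}M\sum_in_i\sum_j\psi_j(t_i)^2\le\frac{A^4N\varepsilon^2}M .$$

For the longitudinal scheme we construct the joint laws. Put $\eta=A^2\varepsilon$, which is at most $1$ for small $c_0$. Take $\max_in_i$ independent subjects, and observe the first $n_i$ of them at time $t_i$. Each subject carries independent hidden signs $\omega_1,\dots,\omega_M\in\{-1,1\}$. Under hypothesis $j$, they have means $\mathbb E\omega_l=\eta\mathbf 1\{l=j\}$.

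Given its signs, a subject produces independent observations, with density at time $t_i$ equal to
$$f_0+\eta^{-1}\sum_{l=1}^M\omega_l\psi_l(t_i)\,u .$$
This is a density, since the coefficient of $u$ has modulus at most $1/A$. Under hypothesis $j$, the sample at $t_i$ is i.i.d. with density $f_0+\psi_j(t_i)u$, as required.

The conditional law of the data given the signs does not depend on $j$. The data processing inequality therefore gives
$$\mathrm{KL}(\mathbb P_j\|\mathbb P_0)\le\kappa n_*\eta^2=\kappa A^4n_*\varepsilon^2 .$$
In both cases (F2) applies when $c_0$ is small. ∎

### Proof of Theorem 1

Since $\operatorname{MMD}\le\|\cdot\|_1$, it suffices to prove the upper bounds in total variation and the lower bounds in MMD.

**Step 1: Upper bounds for analytic activations.** Apply (7) with $P=F^\theta$. We have $\Gamma/N\le1/N$ in the cross-sectional scheme and $\Gamma/N\le(m+1)/N\le1/n_*$ in the longitudinal one.

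**Step 2: Upper bounds for $\mathcal F_\beta$.** Put $E(t)=\sum_iW_i(t)\xi_i$. Since $F_t\in\mathcal M$, definition (3) and Lemma 3 give
$$\operatorname{MMD}(\widetilde F_t,F_t)\le C\Lambda(m^{-\beta}+h^\beta)+2\|E(t)\|_{\mathcal H}.$$

Each $\xi_i$ is an average of $n_i$ independent centred vectors of norm at most $2$. In the cross-sectional scheme, (F1) and Lemma 3 bound the sub-Gaussian norm of $\|E(t)\|_{\mathcal H}$ by $C/\sqrt{Nh}$. In the longitudinal scheme, we apply (F1) to each $\xi_i$ and use the triangle inequality, which gives $C\sum_i|W_i(t)|/\sqrt{n_i}\le C/\sqrt{n_*}$.

On each interval of Lemma 3, $E$ is a polynomial of degree less than $q$. By Lagrange interpolation, its norm there is at most $C$ times its largest norm at $q$ equally spaced points. So $\sup_t\|E(t)\|_{\mathcal H}$ is controlled by a maximum over at most $C/h$ fixed points, and
$$\mathbb E\sup_t\|E(t)\|_{\mathcal H}\le C\sqrt{\frac{\log(e/h)}{Nh}}\quad\text{(cs)},\qquad\mathbb E\sup_t\|E(t)\|_{\mathcal H}\le C\sqrt{\frac{\log(e/h)}{n_*}}\quad\text{(lg)}.$$
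Take $h=(\log(eN)/N)^{1/(2\beta+1)}$ in the first case and $h=n_*^{-1/(2\beta)}$ in the second. The MMD risk is then at most $C(m^{-\beta}+r_\beta)$, with $C=C(\beta,\Lambda,\kappa)$. Inequality (6) transfers the bound to total variation.

**Step 3: Upper bounds for kinks.** The field $v_\phi(z,t)$ has locally Lipschitz derivatives of order $\nu-1$, jointly in $(\phi,z,t)$. By continuous dependence, the trajectories for $\theta\in\Theta$ lie in a compact subset of the domain of $\Pi$. Differentiating the ODE $\nu-1$ times shows that $\alpha^{(\nu)}$ is Lipschitz in $t$, uniformly on $\Theta$. Hence $\mathcal F_\Theta\subset\mathcal F_\beta$ for $\beta=\nu+1$ and suitable $\mathcal C$ and $\Lambda$. Step 2 now gives the bounds for the local estimator.

Consider next the joint estimator with independent data and true parameter $\theta$. By Grönwall's inequality, $\theta'\mapsto\mu F_t^{\theta'}$ is Lipschitz on $\Theta$, uniformly in $t$. Choose a $1/N$-net of $\Theta$ with at most $(CN)^p$ points, where $p$ is the number of parameters. Let $Z_*$ be the maximum over the net of
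$$|\langle\xi,F^{\theta'}-F^\theta\rangle_\tau|\,\big/\,\|F^{\theta'}-F^\theta\|_\tau,$$
with $0/0=0$. Each ratio is the modulus of a sum of independent centred terms whose squared bounds add up to at most $4$. So $\mathbb EZ_*^2\le C\log(eN)$ by (F1).

Put $R=\|\widehat F-F^\theta\|_\tau$. Inequality (10) does not use analyticity and gives $R^2\le2\langle\xi,\widehat F-F^\theta\rangle_\tau$. Replacing $\hat\theta$ by the nearest point of the net changes both this inner product and $R$ by at most $C$, because $\|\xi_i\|_{\mathcal H}\le2$. Thus $R^2\le2Z_*(R+C)+C$, and $\mathbb ER^2\le C\log(eN)$.

Apply Lemma 3 to $g(t)=\mu\widehat F_t-\mu F_t^\theta$, which satisfies (1) with constant $2\Lambda$. By Cauchy–Schwarz,
$$\sup_t\operatorname{MMD}(\widehat F_t,F_t^\theta)\le C\Big(m^{-\beta}+h^\beta+\frac R{\sqrt{Nh}}\Big).$$
The cross-sectional choice of $h$ from Step 2, together with (6), gives the claim.

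**Step 4: A direction of perturbation, and the analytic lower bounds.** Let $\alpha^\circ=\Pi(z^\circ)$, and let $f_0$ be the mixture density with these weights and the components in (ND). The components are not all equal, so one of their densities differs from $f_0$. Say it is the first one, $\varphi_1$. Put $u=\varphi_1-f_0$, so that $\int u=0$ and $|u|\le f_0/\alpha_1^\circ$.

Let $e_1$ be the first coordinate vector of $\mathbb R^K$. For both links,
$$\Pi(z^\circ+ye_1)=\alpha^\circ+\lambda(y)(e_1-\alpha^\circ),$$
where respectively
$$\lambda(y)=\frac y{y+\sum_sz_s^\circ}\qquad\text{or}\qquad\lambda(y)=\frac{\alpha_1^\circ(e^y-1)}{1+\alpha_1^\circ(e^y-1)}.$$
In each case $\lambda$ is smooth near $0$, with $\lambda(0)=0$ and $\lambda'(0)>0$. A trajectory $z^\circ+y(t)e_1$ thus produces the densities $f_0+\lambda(y(t))u$.

For small $a>0$, the constant fields $jae_1$ with $j=0,1,2$ belong to the model, since they use only an output bias. They give $\psi_j(t)=\lambda(jat)$, which satisfy (11) with $M=2$ and $\varepsilon\asymp a$. Lemma 4 with $a=cN^{-1/2}$ or $a=cn_*^{-1/2}$ completes part 1.

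**Step 5: Localized perturbations.** We show that the classes in parts 2 and 3 have the following property.

**(L)** There are $A,c_2,h_0>0$ such that, for every $0<h\le h_0$, the class contains a family as in Lemma 4 with $M\ge\max\{2,c_2/h\}$ and $\varepsilon=c_2h^\beta$.

For $\mathcal F_\beta$, define $f_0$ and $u$ as in Step 4, using equal weights and any components in $\mathcal C$ that are not all equal. Take a nonzero $\chi\in C^\infty(\mathbb R)$ supported in $[0,1]$, and set
$$\psi_j(t)=ah^\beta\chi(t/h-j+1),\qquad1\le j\le\lfloor1/h\rfloor .$$
For a small fixed $a$, the resulting curves lie in $\mathcal M$ and satisfy (1). The supports have disjoint interiors, so (L) holds.

Now let $\rho$ have a kink of order $\nu$, and put $\beta=\nu+1\ge2$. Write $\nabla_hg(x)=g(x+h)-g(x)$. The B-spline $B(x)=\nabla_1^{\beta+1}x_+^\beta/\beta!$ vanishes outside $(-\beta-1,0)$, and $B(-\beta)=1/\beta!$.

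Let $T$ be an antiderivative of $x\mapsto\rho(bx)$, and let $\gamma\ne0$ be the jump of $T^{(\beta)}$ at $0$. The function $T(x)-\gamma x_+^\beta/\beta!$ has a locally Lipschitz derivative of order $\beta$. Hence, uniformly on bounded sets,
$$\nabla_h^{\beta+1}T(x)=\gamma h^\beta B(x/h)+O(h^{\beta+1}),\qquad\nabla_h^{\beta+1}T'(x)=\gamma h^{\beta-1}B'(x/h)+O(h^\beta).\tag{12}$$

Put $M=\lfloor1/((\beta+1)h)\rfloor$ and $t_j^*=(\beta+1)jh$ for $1\le j\le M$. Define
$$s_j(t)=\nabla_h^{\beta+1}T'(t-t_j^*)=\sum_{l=0}^{\beta+1}(-1)^{\beta+1-l}\binom{\beta+1}l\rho\big(b(t-t_j^*+lh)\big).$$
This is a linear combination of $\nu+3$ first-layer neurons, whose weights and biases are bounded by $b$ when $h$ is small. By (12), $\|s_j\|_\infty=O(h^{\beta-1})$ and $\int_0^1s_j^2=O(h^{2\beta-1})$.

We pass $s_j$ through the remaining layers. Since $\rho$ is not constant near $0$, there is $x_1$ with $0<|x_1|\le b/2$ and $\rho'(x_1)\ne0$. In each further hidden layer, use one neuron to apply
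$$x\mapsto\rho(x_1+ax)-\rho(x_1),$$
absorbing the subtracted constant into the next bias. Multiply by $ae_1$ at the output, and set all unused parameters to zero. For a small fixed $a>0$, all parameters are bounded by $b$. The resulting field is $\Phi(s_j(t))e_1$. Here $\Phi$ is independent of $h$ and $j$, is smooth near $0$, and satisfies $\Phi(0)=0$ and $\Phi'(0)\ne0$.

The trajectory is $z^\circ+y_j(t)e_1$, where
$$y_j(t)=\int_0^t\Phi(s_j)=\Phi'(0)\big[\nabla_h^{\beta+1}T(t-t_j^*)-\nabla_h^{\beta+1}T(-t_j^*)\big]+O(h^{2\beta-1}).$$
We have $B(-t_j^*/h)=0$ and $2\beta-1\ge\beta+1$. So (12) gives, uniformly in $j$ and $t$,
$$\psi_j(t):=\lambda(y_j(t))=\lambda'(0)\Phi'(0)\gamma\,h^\beta B\big((t-t_j^*)/h\big)+O(h^{\beta+1}).$$
The leading terms have supports with disjoint interiors in $[0,1]$, and the $M$ remainders add up to $O(h^\beta)$. Both conditions in (11) follow for small $h$, which proves (L).

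**Step 6: Lower bounds in parts 2 and 3.** Let $0<c_1\le\min\{1,h_0\}$. In the cross-sectional scheme, apply (L) with $h=c_1(\log(eN)/N)^{1/(2\beta+1)}$. Then $\log M\ge c\log(eN)$ with $c$ independent of $c_1$, and
$$N\varepsilon^2\le c_2\,c_1^{2\beta+1}M\log(eN).$$
In the longitudinal scheme, take $h=c_1(\log(en_*)/n_*)^{1/(2\beta)}$. Then $\log M\ge c\log(en_*)$, $\varepsilon\le c_2c_1^\beta$, and
$$n_*\varepsilon^2=c_2^2c_1^{2\beta}\log(en_*).$$
For a small fixed $c_1$, Lemma 4 gives $\mathcal R\ge cr_\beta$ in both schemes.

It remains to obtain the term $m^{-\beta}$. For $\mathcal F_\beta$, the function $\psi_1$ vanishes outside $(0,h)$. For ReLU and leaky ReLU, the remainders in (12) are zero and $\Phi$ is linear near $0$, so $\psi_1$ vanishes outside $(0,3h)$.

Take $h=c/m$ with $c$ so small that $h\le h_0$ and $3h\le1/(\kappa m)\le t_1$. The curves $f_0$ and $f_0+\psi_1u$ then agree at every sampling time, so they give the same law to independent data. Their uniform MMD distance is at least $cm^{-\beta}$, and every estimator has risk at least half of this distance at one of them. Independent data are allowed in both schemes, so the proof is complete. ∎
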